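# When Does the Adaptive Smooth Disturbance Observer Forget Its Initial State? Sharp Thresholds for the Exponent and the Disturbance Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive smooth disturbance observer (ASDO) of Wang, Li, Yu and He uses the fractional powers $(m-1)/m$ and $(m-2)/m$, with $m>2$, and leaves a residual error under time-varying disturbances. This paper asks whether the observer is *convergent*, that is, whether it has a single stable steady state which attracts all solutions. For a constant gain and disturbances given as functions of time, we prove that it can be tuned to be convergent on a ball of the Hölder class $C^r$, $r>1$, if and only if $m\le5$ and $r\ge m-1$. First, convergence is proved in this range for a large gain, under an explicit damping condition when $m>3$. Then, for every $m>2$, every tuning and every $r<m-1$, periodic disturbances arbitrarily small in $C^r$ are shown to produce a horseshoe and any prescribed number of stable periodic estimates. Moreover, for $m>5$ and every tuning, an unstable periodic response is produced by disturbances arbitrarily small in any $C^r$. Both failures occur inside the dead zone of the adaptive law. Finally, two analytical examples are given.

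## 1. Introduction

A disturbance observer reconstructs an unknown input so that a controller can cancel it. If the reconstruction is inexact, one would still like it to be reproducible: two copies of the observer, fed with the same signals, should eventually give the same estimate. A stable linear observer has this property by superposition. A properly tuned super-twisting observer has it because it is exact [2].

Continuous finite-time designs lie between these two. They were developed for guidance in [3] and for state estimation in [4]. In [1], Wang, Li, Yu and He built the ASDO for a small helicopter by combining fractional powers, linear terms and a dead-zone adaptive gain. A multivariable version appears in [5]. The parameter $m$ of the ASDO interpolates between the super-twisting case $m=2$ and the linear case $m=\infty$. The guarantees in [1,5], like the general robustness theory of homogeneous systems [6], bound the size of the error. They do not compare two solutions inside the residual set.

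Such comparisons belong to Demidovich's theory of convergent systems [7]. The ASDO error obeys a forced Liénard equation, and convergence theorems for such equations, with a smooth restoring force and strong damping, go back to [8]. In [9], horseshoes were found in periodically perturbed Liénard systems. In [10], a horseshoe was certified for a kicked oscillator whose Jacobians are all spectrally stable. Instability caused by grazing is well known for impact oscillators [11]. These results do not settle the case of the ASDO, whose nonlinearities are increasing and have infinite slope at the operating point. To our knowledge, its convergence has not been studied.

The contributions of this paper are as follows.

1) For $2<m\le5$, a sufficiently large gain makes the ASDO convergent on any ball of $C^{m-1}$. All positive coefficients are allowed if $m\le3$. For $m>3$ we assume $(m-1)k_1^2\ge4mk_3$.

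2) For all $m>2$ and all tunings, disturbances small in $C^r$, $r<m-1$, make the rescaled period map approximate any area- and orientation-preserving diffeomorphism of the plane on a disc. Horseshoes and multistability follow.

3) For $m>5$, no tuning gives convergence on any ball of any $C^r$. Together with 1) and 2), this determines exactly when a convergent tuning exists.

Section 2 states the problem and the lemmas. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

*Notations:* We write $\operatorname{sig}(x)^\gamma=|x|^\gamma\operatorname{sgn}x$. For $r=j+\beta$, with $j\ge0$ an integer and $0<\beta\le1$, let $[f]_r$ be the $\beta$-Hölder constant of $f^{(j)}$ on $\mathbb R$. The norm of the Hölder class $C^r$ is $\|f\|_r=\sum_{i\le j}\|f^{(i)}\|_\infty+[f]_r$. A zero $t_0$ of $f$ has *order* $\nu\in\mathbb N$ if $f(t)/(t-t_0)^\nu$ has a finite nonzero limit. Positive constants $c,C$ may change from line to line.

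## 2. Problem Formulation and Preliminaries

### 2.1. The observer error dynamics

Fix a real number $m>2$ and coefficients $k_1,\dots,k_4>0$. Put
$$p=1-\tfrac1m,\qquad q=1-\tfrac2m,\qquad \alpha=m-2,\qquad n=\lceil m\rceil-3,$$
so that $n$ is the largest integer smaller than $\alpha$. For $0\le\lambda\le1$, define
$$F_\lambda(x)=k_1\operatorname{sig}(x)^p+\lambda k_2x,\qquad G_\lambda(x)=k_3\operatorname{sig}(x)^q+\lambda^2k_4x,\tag{1}$$
and write $F=F_1$, $G=G_1$.

Each helicopter channel in [1] has the form $\dot x_2=f_0+d$, where $x_2$ is measured, $f_0$ is known and $d$ is the disturbance. With $s_d=x_2-\hat x_2$, the ASDO is
$$\dot{\hat x}_2=f_0+\hat d,\qquad \hat d=F(Ls_d)+\varphi_d,\qquad \dot\varphi_d=L\,G(Ls_d).\tag{2}$$
Its gain $L>0$ obeys
$$\dot L=\kappa\ \text{ if }|s_d|\ge\varepsilon_d,\qquad \dot L=0\ \text{ otherwise},\tag{3}$$
with $\kappa,\varepsilon_d>0$. The coefficients in [1] are subject to
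$$m^2k_3k_4>\Big(\frac{m^3k_3}{m-1}+(2m-1)^2k_1^2\Big)k_2^2.\tag{4}$$
Our proofs do not need (4), which can always be met by increasing $k_4$.

**Assumption 1.** The disturbance is a given continuously differentiable function of $t\in\mathbb R$ with bounded derivative.

If $d$ depends on the plant state, this means that all copies of the observer watch the same plant trajectory.

Let $L$ be constant. Put $x=Ls_d$ and $y=d-\varphi_d$, and use $Lt$ as the time variable, again denoted by $t$. We obtain the case $\lambda=1$ of
$$\dot x=y-F_\lambda(x),\qquad \dot y=e(t)-G_\lambda(x),\tag{5}$$
with $e(t)=\dot d(t/L)/L$. The estimation error is $d-\hat d=y-F(x)$. The right-hand side of (5) is continuous and grows at most linearly, so every solution extends to $\mathbb R$. Uniqueness of solutions is not assumed.

**Definition 1** (cf. [7]). A *steady state* is a solution of (5) that is bounded on $\mathbb R$. The ASDO with constant gain $L$ is *convergent* for $d$ if it has exactly one steady state, and this solution is Lyapunov stable and attracts all solutions as $t\to+\infty$.

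The objective is to find all pairs $(m,r)$ for which some tuning is convergent on a whole ball of $C^r$.

### 2.2. Lemmas

We use two elementary facts throughout. First, the *dilation*
$$\tilde x(t)=\frac{x(t_0+\lambda t)}{\lambda^m},\qquad \tilde y(t)=\frac{y(t_0+\lambda t)}{\lambda^{m-1}},\qquad \tilde e(t)=\frac{e(t_0+\lambda t)}{\lambda^{\alpha}}\tag{6}$$
turns (5) with parameter $1$ into (5) with parameter $\lambda$. For every $\lambda>0$, it preserves $[e]_\alpha$ and the system with parameter $0$.

Second, let $(X,Y)$ and $(X+u,Y+v)$ solve (5). Wherever $X\ne0$,
$$\dot u=v-au,\qquad \dot v=-bu,\tag{7}$$
where $a,b$ are the secant slopes of $F_\lambda,G_\lambda$ between $X$ and $X+u$ (the derivatives if $u=0$). For $0<\gamma<1$, a secant slope of $\operatorname{sig}(\cdot)^\gamma$ through $X$ is at most $2|X|^{\gamma-1}$. Hence
$$0<a\le\bar a:=2k_1|X|^{-1/m}+k_2,\qquad 0<b\le\bar b:=2k_3|X|^{-2/m}+k_4.\tag{8}$$
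The corresponding linearization is
$$\dot u=v-F_\lambda'(X)u,\qquad \dot v=-G_\lambda'(X)u.\tag{9}$$

The first lemma is a pointwise form of the usual ultimate bound (cf. [1,6]).

**Lemma 1.** *There are $\eta_0\in(0,1]$ and $\theta,C_0>0$, depending only on $m$ and the $k_i$, with the following property. For continuous $e$ with $\|e\|_\infty\le\eta_0$, put*
$$\rho(t)=\rho_e(t)=\sup_{s\in\mathbb R}\big(|e(s)|^{1/\alpha}-\theta|t-s|\big).\tag{10}$$
*Every solution of (5) with $\lambda=1$ satisfies*
$$|x|\le C_0\rho^m,\qquad |y|\le C_0\rho^{m-1}\tag{11}$$
*after a delay which is bounded on bounded sets of initial states and is zero for the origin. This remains true if $k_2$ is replaced by a measurable function with values in $[k_2/2,k_2]$.*

*Proof:* Let $E=y^2/2+\int_0^xG$ and $\ell=\ell(E)=\min\{E^{1/(2m-2)},1\}$. Considering $|x|\le1$ and $|x|\ge1$ separately gives
$$|x|\le C\ell\sqrt E,\qquad |F|\le C\ell|G|,\qquad |x|\le C\ell|F|.$$
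Thus $F^2+xG\le C\ell FG$. Also $\int_0^xG\le xG$. For a small fixed $\epsilon>0$, the function $W=\int_0^E\ell-\epsilon xy$ is therefore comparable to $\ell E$, and
$$\dot W=-\ell FG-\epsilon y^2+\epsilon(yF+xG)+(\ell y-\epsilon x)e\le-cE+C\ell\sqrt E\,|e|.$$

Put $\mathcal N=W^{1/(2m-1)}$. If $0<E\le1$, then $\mathcal N$ is comparable to $\ell$ and $\dot W\le-\ell^{2m-2}(c-C|e|\ell^{-\alpha})$. If $E\ge1$ and $\eta_0$ is small, then $\dot W\le-cW$. Hence there are $c_1,C_1>0$ such that $\dot{\mathcal N}\le-c_1$ whenever $\mathcal N>C_1|e|^{1/\alpha}$.

Take $\theta=c_1/(2C_1)$. The function $\rho$ is $\theta$-Lipschitz and $|e|^{1/\alpha}\le\rho\le\eta_0^{1/\alpha}$. So $\mathcal N-C_1\rho$ decreases at rate at least $c_1/2$ while it is positive. For small $\eta_0$, the inequality $\mathcal N\le C_1\rho$ implies $E\le1$, and hence (11). ∎

**Lemma 2.** *Let $e$ be smooth, with all zeros of order at most $n$. For any solution of (5), every zero $t_0$ of $x$ has an order $\nu<m$. If $y(t_0)\ne0$, then $\nu=1$. Otherwise $\nu=j+2$, where $j\ge0$ is the order of vanishing of $e$ at $t_0$.*

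*Proof:* The first case is clear. Let $t_0=0$, $x(0)=y(0)=0$ and $e(t)\sim e_0t^j$ with $e_0\neq0$. For small $h$, put $M=\max_{|t|\le h}|x|$. Integrating (5) gives
$$M\le C(h^{j+2}+h^2M^q+hM^p).$$
Therefore $M\le C\max\{h^{j+2},h^m\}$. Since $j+2<m$, we get $x=O(|t|^{j+2})$, $G_\lambda(x)=o(|t|^j)$ and $F_\lambda(x)=o(|t|^{j+1})$. Integrating again gives $x\sim e_0t^{j+2}/((j+1)(j+2))$. ∎

**Lemma 3.** *Let $Z=(X,Y)$ solve (5), and let all zeros of $X$ have order less than $m$. Fix a zero $t_0$. For all sufficiently small $h>0$, every solution $Z+(u,v)$ satisfies the following on $J=[t_0-h,t_0+h]$.*

1) *Both $\max_J|v|$ and $|u(t_0)|\int_Jb$ are at most $4(|v(t_0-h)|+|v(t_0+h)|)$. The product is read as zero if $u(t_0)=0$.*

2) *If $u(t_0)=0$, then $|v(t)-v(t_0)|\le\frac13|v(t_0)|$ and $\frac13|v(t_0)||t-t_0|\le|u(t)|\le3|v(t_0)||t-t_0|$.*

*In particular, no other solution meets $Z$.*

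*Proof:* Let $t_0=0$. Because the order is less than $m$, small $h$ gives $\int_J\bar a\le\ln2$ and $\int_J|t|\bar b\le1/8$. Put $M=\max_J|v|$ and $E(t,s)=\exp(-\int_s^ta)\in[\frac12,2]$. Then
$$u(t)=u(0)E(t,0)+\int_0^tE(t,s)v(s)\,ds,$$
and the integral has modulus at most $2M|t|$. Consequently
$$\Big|v(t)-v(s)+u(0)\int_s^tb\,E(\cdot,0)\Big|\le M/4\qquad(s,t\in J).$$
Let $Q=|u(0)|\int_JbE(\cdot,0)$ and $B=|v(-h)|+|v(h)|$. Since $b>0$, we obtain $Q\le B+M/4$ and $M\le B+Q+M/4$. Thus $M\le4B$ and $Q\le2B$, which proves 1).

If $u(0)=0$, then $|v(t)-v(0)|\le M/4$. This gives $M\le\frac43|v(0)|$, and 2) follows. The last assertion follows from 2) at the zeros of $X$, and from the local Lipschitz property elsewhere. ∎

The next lemma concerns polynomial forcing. Its second part uses the damping condition
$$(m-1)k_1^2\ge4mk_3\tag{12}$$
and the coordinate $\operatorname{sig}(x)^p$, which is familiar from the super-twisting analysis in [12].

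**Lemma 4.** *Let $P\ne0$ be a polynomial of degree $j\le n$, and put $R=|P|^{1/\alpha}$. Let $(X,Y)$ solve (5) on $\mathbb R$ with $\lambda=0$ and $e=P$, and suppose that*
$$|X|^{1/m}+|Y|^{1/(m-1)}\le C(1+|t|)^{j/\alpha}.\tag{13}$$

1) *As $t\to+\infty$, $X/R^m\to\xi\neq0$, where $G_0(\xi)=\pm1$ is the eventual sign of $P$. If $j=0$, then $X$ is a nonzero constant.*

2) *Under (12), a zero of $X$ of order $\nu\ge2$ satisfies $\nu\le j$.*

*Proof:* 1) First consider a solution bounded on $\mathbb R$ with constant forcing $G_0(\xi)$. The function
$$H=\tfrac12(Y-F_0(\xi))^2+\int_\xi^X\big(G_0(s)-G_0(\xi)\big)ds\ge0$$
satisfies $\dot H=-(F_0(X)-F_0(\xi))(G_0(X)-G_0(\xi))\le0$. Barbalat's lemma, applied to $H$ and then to $X$, gives $X\to\xi$ and $\dot X\to0$ as $t\to-\infty$. Hence $H(-\infty)=0$, so $H\equiv0$ and the solution is the equilibrium. This settles $j=0$.

In general, let $t_l\to+\infty$ and dilate at $t_l$ by $R(t_l)=o(t_l)$. The forcings converge locally uniformly to $\pm1$. By (13) and the Arzelà–Ascoli theorem, a subsequence of the solutions converges to a solution bounded on $\mathbb R$. This limit is the equilibrium, which proves 1).

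2) By (12), there are $\mu_1,\mu_2>0$ with $\mu_1+\mu_2=k_1$ and $p\mu_1\mu_2=k_3$. Put $g=|X|^{-1/m}$ and $S=Y-\mu_1\operatorname{sig}(X)^p$. By Lemma 2, the zeros of $X$ are isolated and $g$ is locally integrable. Away from these zeros,
$$\dot X=S-\mu_2gX,\qquad \dot S=P-p\mu_1gS.$$
With $A(t)=\int_0^tg$, the functions $X\exp(\mu_2A)$ and $S\exp(p\mu_1A)$ are therefore $C^1$, with derivatives $S\exp(\mu_2A)$ and $P\exp(p\mu_1A)$. Both functions tend to zero at $-\infty$, since (13) gives $g\ge c(1+|t|)^{-j/\alpha}$ and $j<\alpha$.

Let $t_0$ be a zero of order $\nu\ge2$, so that $X(t_0)=S(t_0)=0$. Rolle's theorem gives a zero $t_1<t_0$ of $S$. It then gives zeros of $P$ in $(-\infty,t_1)$ and in $(t_1,t_0)$. By Lemma 2, $P$ also vanishes to order $\nu-2$ at $t_0$. Hence $j\ge\nu$. ∎

**Lemma 5.** *Consider a planar system*
$$\dot\zeta=H\big(t,\zeta,\beta,\operatorname{sig}(x)^p,\operatorname{sig}(x)^q\big),\qquad x=w(t,\beta)-\zeta_1,$$
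*with $H,w$ smooth and $\beta$ a parameter. Call a solution on $[0,T]$ regular if $x(0)x(T)\ne0$ and all zeros of $x$ are simple. For $(\zeta(0),\beta)$ near the data of a regular solution, the solution is unique and regular, and $\zeta(T)$ is a $C^\infty$ function of $(\zeta(0),\beta)$.*

*Proof:* The system is smooth where $x\ne0$. Near each of the finitely many zeros, take $x\in[-h,h]$ as the independent variable and $(t,\zeta_2)$ as the unknowns. The new right-hand side is smooth in $(t,\zeta_2,\beta)$, and all these derivatives are jointly continuous in $(x,t,\zeta_2,\beta)$. So the passage between $x=-h$ and $x=h$ is unique and smooth in the data. The hitting maps of these two levels are smooth by transversality. Composing the maps proves the lemma. ∎

Finally, we quote two known results.

**Lemma 6.** 1) ([13]; see also [14]) *Every area- and orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^2$ can be approximated, in $C^k$ on a compact set and for any $k$, by compositions of smooth shears $(u,v)\mapsto(u,v+f(u))$ and $(u,v)\mapsto(u+f(v),v)$.*

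2) ([15]) *For $A>5+2\sqrt5$, the map $(u,v)\mapsto(v,A-v^2-u)$ has a horseshoe in the square $|u|,|v|\le1+\sqrt{1+A}$.*

Here a *horseshoe* is a compact hyperbolic invariant set on which the map is conjugate to the full two-shift. It persists under $C^1$-small perturbations.

## 3. Main Results

### 3.1. Convergence for $m\le5$

**Theorem 1.** *Suppose that $2<m\le3$, or that $3<m\le5$ and (12) holds. There is $\eta>0$, depending only on $m$ and the $k_i$, for which the following statements hold under Assumption 1.*

1) *If $L$ is constant and*
$$\|\dot d\|_\infty\le\eta L,\qquad [d]_{m-1}\le\eta L^{m-1},\tag{14}$$
*then the ASDO is convergent. Every solution and its estimate approach those of the steady state exponentially.*

2) *Let $L$ obey (3). If $L(0)$ satisfies (14), $L(0)^2\ge2\kappa/k_2$ and $L(0)>C_0/\varepsilon_d$, then $L$ is constant after a finite time. The solution then approaches the steady state belonging to this final gain.*

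*Proof:* Condition (14) says that $\|e\|_\infty\le\eta$ and $[e]_\alpha\le\eta$. Where $\rho>0$, measure the difference $(u,v)$ of two solutions by
$$\Delta=|u|\rho^{-m}+|v|\rho^{-(m-1)}.$$

*Claim.* There are $\eta\in(0,\eta_0]$ and $K\ge1$ with the following property. If (14) holds, both solutions satisfy (11) on $[t-1,\infty)$, and $\rho(t)>0$, then some $t'\in[t+\rho(t),\,t+K\rho(t)]$ satisfies
$$\Delta(t')\le\tfrac12\Delta(t),\qquad\text{and}\qquad \rho\ge\rho(t)/K,\quad \Delta\le K\Delta(t)\quad\text{on }[t,t'].\tag{15}$$

Suppose that the claim fails for $\eta=1/l$ and $K=l$, at a time $t_l$, for every large integer $l$.

*Step 1: passage to polynomial forcing.* Dilate at $t_l$ by $\lambda_l=\rho(t_l)\le l^{-1/\alpha}$. Denote the new forcing by $e_l$ and its envelope (10) by $\rho_l$. Then $\rho_l(0)=1$ and $[e_l]_\alpha\le1/l$. The two dilated solutions satisfy (11), with $\rho_l$, on $[-1/\lambda_l,\infty)$.

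The Taylor polynomial $P_l$ of $e_l$ of degree $n$ satisfies $|e_l-P_l|\le|t|^\alpha/l$. Since $|e_l|\le(1+\theta|t|)^\alpha$, the coefficients of $P_l$ are bounded. Along a subsequence, $e_l$ converges locally uniformly to a polynomial $P$ of degree $j\le n$.

Since $n<\alpha$, we have $|e_l(s)|^{1/\alpha}\le C+\theta|s|/2$ for all large $l$. For $t$ in a compact set, the supremum in (10) can therefore be restricted to a fixed compact set. Hence $\rho_l\to\rho_P$ locally uniformly. In particular $\rho_P(0)=1$, so $P\ne0$. The zeros of $P$ have order less than $\alpha$, and $|P|^{1/\alpha}$ grows sublinearly. It follows that
$$0<\rho_P(t)\le C(1+|t|)^{j/\alpha}\qquad(t\in\mathbb R).$$
Along a further subsequence, the two solutions converge in $C^1$ on compact sets to solutions covered by Lemma 4. Denote the first solution by $(x_l,y_l)$, its limit by $(X,Y)$, and the difference of the two solutions by $(u_l,v_l)$. By Lemma 4, there is $T_1\ge1$ such that $P$ and the first components of both limits are nonzero, with a common sign, on $[T_1,\infty)$.

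*Step 2: bounded amplification on $[0,T_1]$.* We show that
$$\limsup_{l\to\infty}\int_0^{T_1}|x_l|^{-2/m}dt<\infty.\tag{16}$$
If $m\le3$, then $j=0$ and $X$ has no zeros. Otherwise, Lemmas 2 and 4 show that the zeros of $X$ are simple, except that double zeros with $P\ne0$ may occur when $4<m\le5$. Near a simple zero, $|\dot x_l|\ge c$, which suffices because $2/m<1$.

On a small interval around a double zero, $|\dot y_l|\ge c$ for large $l$. The set where $|y_l|\le\sqrt\epsilon$ is then an interval of length at most $2\sqrt\epsilon/c$. Consider either of the two remaining intervals, with $\epsilon$ small independently of $l$. Whenever $|x_l|\le\epsilon$ there, $\dot x_l$ has the sign of $y_l$ and modulus at least $\sqrt\epsilon/2$, because $p>1/2$. So the strip $|x_l|\le\epsilon$ is crossed at most once, in time at most $4\sqrt\epsilon$. Altogether, the set $\{|x_l|\le\epsilon\}$ has measure at most $C\sqrt\epsilon$ near the double zero. Since $2/m<1/2$ in this case, (16) follows.

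By (7), (8) and Gronwall's inequality, $|u_l|+|v_l|\le C\Delta_l(0)$ on $[0,T_1]$.

*Step 3: contraction after $T_1$.* On compact subsets of $[T_1,\infty)$, the coefficients in (7) converge uniformly to the secant slopes $a,b$ of the two limits. By Lemma 4,
$$Ra\to F_0'(\xi)>0,\qquad R^2b\to G_0'(\xi)>0,\qquad \dot R\to0\qquad(t\to+\infty).$$
Put $U=u/R^m$, $V=v/R^{m-1}$ and $d\sigma=dt/R$. The limiting system (7) becomes
$$\frac{dU}{d\sigma}=V-(Ra+m\dot R)U,\qquad \frac{dV}{d\sigma}=-R^2b\,U-(m-1)\dot R\,V.$$
Its matrix tends to a Hurwitz matrix and $\sigma\to\infty$, so its transition matrix tends to zero.

Since $\rho_P\ge R$, we can fix $T>T_1$ such that $\Delta_l(T)\le\Delta_l(0)/2$ for all large $l$. On $[0,T]$ we also have $\rho_l\ge c$ and $\Delta_l\le C\Delta_l(0)$, with constants independent of $l$. Thus (15) holds with $K=l$ for large $l$. This contradiction proves the claim.

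*Step 4: iteration.* By Lemma 1, two given solutions satisfy (11) on some interval $[t_*-1,\infty)$. There $\Delta\le4C_0$ wherever $\rho>0$. Suppose that $\rho>0$ on $[s,t]\subset[t_*,\infty)$. Starting at $s$, finitely many steps (15) cover $[s,t]$, and each contributes at most $K^2$ to $\int1/\rho$. Hence
$$\Delta(t)\le8C_0K\exp\Big(-\frac{\ln2}{K^2}\int_s^t\frac{d\tau}{\rho(\tau)}\Big).\tag{17}$$
If $\rho$ vanishes somewhere in $[t_*,t]$, the two solutions agree at $t$. This follows from (11) if $\rho(t)=0$. Otherwise, let $s$ decrease to the last zero of $\rho$; the integral in (17) diverges because $\rho$ is Lipschitz. Since $\rho\le1$, in all cases
$$|u(t)|+|v(t)|\le C\exp(-c(t-t_*))\qquad(t\ge t_*).\tag{18}$$

Solutions starting at the origin at times $-l$ satisfy (11), and a subsequence converges to a steady state. Every steady state satisfies (11) on all of $\mathbb R$, so letting $t_*\to-\infty$ in (18) shows that there is only one. It attracts all solutions exponentially. The estimates also converge exponentially, since $F$ is locally Hölder.

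A solution branching off the steady state, joined to its past, would be a second steady state. So the steady state is forward unique, and solutions starting near it stay near it on compact intervals. In (18), $t_*$ can be chosen uniformly for these solutions. This gives Lyapunov stability and proves 1).

*Step 5: the adaptive gain.* For variable $L$, put $x=Ls_d$ and use the time $\int_0^tL$. We obtain (5) with $e=\dot d/L$ and with $k_2$ replaced by $k_2-\dot L/L^2\in[k_2/2,k_2]$. Lemma 1 gives $|s_d|\le C_0/L(0)<\varepsilon_d$ after a finite time. From then on $L$ is constant and satisfies (14), so 1) applies. ∎

**Remark 1.** Two adaptive copies can stop at different gains. Part 2) says that the final gain is the only asymptotic trace of the initial state.

### 3.2. Chaos and multistability for $r<m-1$

**Theorem 2.** *Let $m>2$ and $k_1,\dots,k_4,L>0$ be arbitrary. For a $C^\infty$ periodic function $D$, put*
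$$d_\lambda(t)=\lambda^{m-1}D(Lt/\lambda),\qquad\text{so that}\qquad \|d_\lambda\|_r=O(\lambda^{m-1-r})\quad(\lambda\to0).\tag{19}$$

1) *Let $\Psi$ be an area- and orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^2$, $\mathcal K$ a closed disc, $k\ge1$ and $\epsilon>0$. There is $D$ such that, for all small $\lambda>0$, the period map of the error system, in suitable affine coordinates, is well defined on $\mathcal K$ and $\epsilon$-close to $\Psi$ in $C^k(\mathcal K)$.*

2) *For every $N$ there is $D$ such that, for all small $\lambda>0$, the period map has a horseshoe and $N$ exponentially stable fixed points with pairwise different estimates $\hat d$. Along all these solutions $|s_d|=O(\lambda^m)$, so the adaptive law (3) is inactive for small $\lambda$.*

*Proof:* If $e=\ddot w$, the coordinates $\zeta=(w-x,\dot w-y)$ turn (5) into
$$\dot\zeta_1=\zeta_2+F_\lambda(w-\zeta_1),\qquad \dot\zeta_2=G_\lambda(w-\zeta_1).\tag{20}$$
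At first, let $\lambda=0$ and allow piecewise smooth inputs $w$ with finitely many jumps. A solution is called regular if it is regular on each piece.

Call a map *attainable on $\mathcal K$* if, for all $k$ and $\epsilon$, the following holds for all sufficiently small $h>0$. In the coordinates $(u,v)=(\zeta_1,\zeta_2/h)$, some input on a finite interval makes all solutions from $\mathcal K$ regular and has an end-point map $\epsilon$-close to the given map in $C^k(\mathcal K)$.

Let $\mathcal S$ be the set of smooth maps attainable on every disc. Attainability is preserved under limits in $C^\infty(\mathcal K)$. By concatenating inputs, it is also preserved when a map is followed by an element of $\mathcal S$. Write
$$A_a(u,v)=(u+av,v),\qquad B_f(u,v)=(u,v+f(u)).$$

*Step 1: $A_a\in\mathcal S$ for $a>0$.* Let $T=a/h$, and let $\sigma(t)$ equal $1,-1,-1,1$ on the four quarters of $[0,T]$. Then $\int_0^T\sigma=\int_0^Tt\sigma=0$. Hence, for every $M>0$, the solution of
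$$\dot{\bar\zeta}_1=\bar\zeta_2+F_0(\sigma M),\qquad \dot{\bar\zeta}_2=G_0(\sigma M),\qquad \bar\zeta(0)=0$$
returns to $0$ at time $T$. With the input $w=\bar\zeta_1+\sigma M$, the difference $\delta=\zeta-\bar\zeta$ satisfies
$$\dot\delta_1=\delta_2+F_0(\sigma M-\delta_1)-F_0(\sigma M),\qquad \dot\delta_2=G_0(\sigma M-\delta_1)-G_0(\sigma M).$$
Since $p,q<1$, the nonlinear terms tend to zero in $C^\infty$ on compact sets as $M\to\infty$. For large $M$, the function $x=\sigma M-\delta_1$ has no zeros, and the end-point map tends to $A_a$.

*Step 2: a family of vertical shears.* Let $W$ increase affinely from $w_0$ to $w_1$ on $[0,T]$, and take $w(t)=W(t/h)$. In the time $t/h$, system (20) reads
$$u'=h^2v+hF_0(W-u),\qquad v'=G_0(W-u).$$
Apply Lemma 5 at $h=0$. If $u\ne w_0,w_1$ on $\mathcal K$, then $B_f$ is attainable on $\mathcal K$ for $f(u)=\int_0^TG_0(W-u)$.

Choose $w_0=(-1-s_0)/\gamma$ and $w_1=(1-s_0)/\gamma$, where $s_0\ne\pm1$ and $\gamma>0$ is small. Varying $T$, we obtain all the functions
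$$f(u)=c\,\psi(s_0+\gamma u),\qquad c>0,\qquad \psi(s)=|s-1|^{1+q}-|s+1|^{1+q}.\tag{21}$$

*Step 3: all shears belong to $\mathcal S$.* We argue by induction on $j\geq0$. Suppose that $B_f\in\mathcal S$ for all polynomials $f$ of degree less than $j$. In (21), replace $c$ by $c\gamma^{-j}$, cancel the Taylor terms of degree less than $j$ by a further shear, and let $\gamma\to0$. This gives $B_f\in\mathcal S$ for
$$f(u)=c\,\psi^{(j)}(s_0)\,u^j/j!,\qquad c>0.$$

For even $j$, the function $\psi^{(j)}$ is odd and not identically zero. For odd $j\ge3$, it tends to infinities of opposite signs on the two sides of $s=1$. In both cases we obtain both signs of $u^j$.

For $j=1$ we have $\psi'<0$, so we obtain only $B=B_{-cu}$. However, $A_{1/c}B$ has trace $1$ and determinant $1$, so its sixth power is the identity. Thus the inverses of $B$ and of $A_{1/c}$ also belong to $\mathcal S$. This completes the induction.

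By density, $B_f\in\mathcal S$ for every smooth $f$. The linear shears generate $SL_2(\mathbb R)$, and conjugating $B_f$ by a quarter turn gives all horizontal shears. By Lemma 6, $\Psi\in\mathcal S$.

*Step 4: smoothing the input.* Fix $h$ and an input whose end-point map is $\epsilon/2$-close to $\Psi$. Append a very short piece on which $w$ is a large constant, and extend $w$ periodically. For solutions from $\mathcal K$, the one-sided values $x_\pm$ of $x$ are then nonzero at every junction, including the initial one.

At a junction, say $t=0$, let $w_\pm$ be smooth extensions of the two adjacent pieces. On $[0,\beta]$, replace $w$ by $w_-+\chi(t/\beta)(w_+-w_-)$. Here $\chi$ rises from $0$ to $1$, is flat at both ends, and has $\chi'>0$ on $(0,1)$. In the time $t/\beta$, the system has the form of Lemma 5. At $\beta=0$, the state is constant and $x=x_-+\chi(x_+-x_-)$ has at most one zero, which is simple. So the inserted passage tends to the identity in $C^k$ as $\beta\to0$.

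We obtain a $C^\infty$ periodic input $w$ whose solutions from $\mathcal K$ are regular and whose period map is less than $\epsilon$ from $\Psi$. By Lemma 5, the same is true for (20) with small $\lambda>0$. Undoing the dilation (6) gives (19) with $D=\dot w$. This proves 1).

*Step 5: proof of 2).* Take $\Psi(u,v)=(v,f(v)-u)$, where $f$ is smooth, $f(v)=10-v^2$ on $[-5,5]$, and $f\equiv2i$ near $v=i$ for $i=6,\dots,N+5$. By Lemma 6, $\Psi$ has a horseshoe. It also has the fixed points $(i,i)$, with multipliers $\pm\sqrt{-1}$. Apply 1) on a large disc. The horseshoe persists, and so do the fixed points, with non-real multipliers.

Along a regular solution, $\bar a$ and $\bar b$ are integrable. Dominated convergence in (7) shows that the derivative of the period map is conjugate to the transition matrix of (9). Its determinant is $\exp(-\int F_\lambda'(x)\,dt)<1$. The non-real multipliers therefore lie inside the unit circle.

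If two periodic solutions have the same estimate, their difference has $\dot u=0$. A nonzero constant $u$ would make $v$ strictly monotone, so $u=v=0$. Finally, (6) gives $|s_d|=O(\lambda^m)$. ∎

**Remark 2.** In (19), $[d_\lambda]_{m-1}=L^{m-1}[D]_{m-1}$, where $D$ does not depend on $L$, while $\|\dot d_\lambda\|_\infty\to0$. Hence the power $L^{m-1}$ in (14) is also optimal.

### 3.3. Instability for $m>5$

**Theorem 3.** *Let $m>5$, and let $k_1,\dots,k_4,L,T,\epsilon>0$ and $r>1$ be arbitrary. There is a $C^\infty$, $T$-periodic disturbance with $\|d\|_r<\epsilon$ for which the ASDO has a Lyapunov unstable periodic solution and at least one other steady state. All steady states can be made to lie in the dead zone $|s_d|<\varepsilon_d$.*

*Proof:* Since $m>5$, we have $n\ge3$ and $2n\ge m$. Put $\omega=2\pi/(LT)$. We construct $e$, arbitrarily small in $C^r$, with $e(t+\pi/\omega)=-e(t)$. Such an $e$ has mean zero, so it comes from a small $T$-periodic $d$. The assertion about the dead zone then follows from Lemma 1.

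*Step 1: a periodic solution with a degenerate zero.* Choose $\iota\in\{0,1\}$ with $n+\iota$ odd. For $c=(c_1,c_2,c_3)$ on a small sphere centred at $0$, put
$$e_c(t)=\sin^{n-2}(\omega t)\cos^\iota(\omega t)\big(c_1\cos^2\omega t+c_2\cos\omega t\sin\omega t+c_3\sin^2\omega t\big).\tag{22}$$
All zeros of $e_c$ have order at most $n$. By Lemmas 2 and 3, the solution starting at the origin at $t=0$ is unique, and hence continuous in $c$. Its value at $t=\pi/\omega$ is an odd map from the sphere to $\mathbb R^2$. By the Borsuk–Ulam theorem, this map has a zero.

The corresponding solution extends to a solution $Z=(X,Y)$ with $Z(t+\pi/\omega)=-Z(t)$. By Lemma 2, all zeros of $X$ have order less than $m$, and the zero at $t=0$ has order at least $n\ge m/2$.

Call a zero *singular* if its order is at least $m/2$. List the singular zeros as $\dots<t_0=0<t_1<\dots$, and put $I_i=[t_i,t_{i+1}]$. The function $\bar a$ is locally integrable, and $\bar b$ is locally integrable away from the $t_i$. In contrast, $G'(X)$ is not integrable near any $t_i$.

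*Step 2: removing resonances.* Call $I_i$ *resonant* if (9) has a nonzero solution in its interior with $v$ bounded and $u\to0$ at both ends.

The argument of Lemma 3, part 2), applies on one side of $t_i$ to a solution of (9) satisfying these conditions at $t_i$. It shows that $v$ has a limit $v_0$, that the solution is zero if $v_0=0$, and that otherwise $u\sim v_0(t-t_i)$. The same holds at $t_{i+1}$. So the conditions at either end determine the solution up to a factor.

Let $I_i$ be resonant, with solution $(u,v)$, and let $\nu$ be the order of $t_i$. As $t\downarrow t_i$,
$$G''(X)u/F''(X)=O(|t-t_i|^{1-\nu/m})\to0.$$
Hence there is a compact interval $J$ in the interior of $I_i$ on which neither $X$ nor $u(F''(X)v-G''(X)u)$ vanishes.

Replace $X$ by $X+\beta\chi$, where $\chi\ge0$ is a nonzero smooth bump supported in $J$. Extend the change antiperiodically, and redefine $Y=\dot X+F(X)$ and $e=\dot Y+G(X)$. For small $\beta$, the zeros of $X$ and their orders are unchanged. The forcing remains smooth and antiperiodic, and changes by $O(\beta)$ in $C^r$.

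Let $(\tilde u,\tilde v)$ solve the new linearization and agree with $(u,v)$ to the left of $J$. In terms of the old $X$, the Wronskian $\mathcal W=u\tilde v-v\tilde u$ satisfies on $J$
$$\dot{\mathcal W}=-F'(X)\mathcal W+\beta\chi\,u\big(F''(X)v-G''(X)u\big)+O(\beta^2).$$
For small $\beta\ne0$, it is nonzero to the right of $J$. So $(\tilde u,\tilde v)$ fails the conditions at $t_{i+1}$, and $I_i$ is no longer resonant. After finitely many such changes, no interval is resonant.

*Step 3: instability.* Suppose that $Z$ is Lyapunov stable. Fix $h$, less than a quarter of each $|I_i|$, for which Lemma 3 holds at all $t_i$. Take solutions $Z+(u_l,v_l)$ with $(u_l,v_l)(0)=(0,1/l)$, and put $M_l=\sup_{t\ge-h}|u_l(t)|$.

By stability and Lemma 3, $0<M_l\to0$. Lemma 3 also gives $\max_{[-h,0]}|u_l|\le9|u_l(h)|$. Hence $\max_{I_i}|u_l|\ge M_l/10$ for some $i\ge0$. After shifting by whole periods and passing to a subsequence, we may assume that $i$ is fixed. The functions $(U_l,V_l)=(u_l,v_l)/M_l$ solve (7), with coefficients $a_l,b_l$, and
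$$|U_l|\le1\ \text{ on }[t_i-h,t_{i+1}+h],\qquad \max_{I_i}|U_l|\ge\tfrac1{10}.$$

On any compact subinterval $J'$ without singular zeros, $|\int_{J'}V_l|\le2+\int_{J'}\bar a$, and the oscillation of $V_l$ is at most $\int_{J'}\bar b$. So $V_l$ is bounded on $J'$, uniformly in $l$. Lemma 3, part 1), now gives
$$\max_{I_i}|V_l|\le C,\qquad |U_l(s)|\int_{s-h}^{s+h}b_l\le C\quad\text{for }s=t_i,\,t_{i+1}.$$
Since $b_l\to G'(X)$ almost everywhere, these integrals tend to infinity by Fatou's lemma. Thus $U_l(t_i)\to0$ and $U_l(t_{i+1})\to0$.

The bounds $|\dot U_l|\le C+\bar a$ and $|\dot V_l|\le\bar b$ give a subsequence along which $U_l$ converges uniformly on $I_i$ and $V_l$ converges locally uniformly in its interior. By dominated convergence, the limit $(U,V)$ solves (9). It is nonzero, $V$ is bounded, and $U$ vanishes at both ends. This contradicts Step 2.

*Step 4: a second steady state.* By instability, there are solutions starting arbitrarily close to $Z(0)$ that first reach a fixed distance $\epsilon_0>0$ from $Z$ at times $T_l$. Since no other solution meets $Z$, continuous dependence gives $T_l\to\infty$. Shift these times into one period and pass to a subsequence. The limiting solution differs from $Z$ and is bounded in the past. By Lemma 1, it is also bounded in the future. ∎

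**Remark 3.** The number $5$ arises from a count. At a zero of order $\nu$, the linearization is integrable exactly when $2\nu<m$. On the observer's own time scale, a forcing small in $C^{m-2}$ looks like a polynomial of degree at most $n$. A small forcing can create a zero of order at least $n$, while under (12) the polynomial limits have no multiple zero of order above $n$. Finally, $2n<m$ holds exactly when $m\le5$.

### 3.4. The classification

**Theorem 4.** *For $m>2$ and $r>1$, the following statements about the ASDO with constant gain are equivalent.*

1) *There are $k_1,\dots,k_4,L,\epsilon>0$ such that it is convergent for all $C^\infty$ periodic disturbances with $\|d\|_r\le\epsilon$.*

2) *There are positive coefficients satisfying (4) such that, for every $B>0$ and all sufficiently large $L$, it is convergent for all disturbances with $\|d\|_r\le B$.*

3) *$m\le5$ and $r\ge m-1$.*

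*Proof:* Clearly 2) implies 1), and Theorems 2 and 3 show that 1) implies 3). Assume 3). Choose $k_1,k_3$ satisfying (12), and then $k_2,k_4$ satisfying (4). If $\|d\|_r\le B$, then $\|\dot d\|_\infty\le B$ and $[d]_{m-1}\le2B$. So (14) holds for large $L$, and Theorem 1 gives 2). ∎

**Remark 4.** Theorems 2 and 3 are consistent with the ultimate boundedness stated in [1], since they describe motion inside the residual set. The different steady states may be very close to each other, and the horseshoe is not claimed to be attracting.

## 4. Analytical Examples

### 4.1. Case I: The published coefficients with $m=3$

Take $(k_1,k_2,k_3,k_4)=(2,2.5,4,30)$ as in [1], and $m=3$ as in [5]. For the test signal $d=\sin2t$ of [1], Theorem 1 gives convergence for all large $L$.

The same coefficients admit an instability that can be checked by hand. For $\lambda=0$ and a constant $X=g^{-3}>0$, system (9) has eigenvalues $\frac23g(-1\pm\sqrt{-2})$. Its transition matrix over the time $3\pi/(4\sqrt2\,g)$ is
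$$\frac{\exp(-\pi/(2\sqrt2))}{2\sqrt2}\begin{pmatrix}-2&3/g\\-4g&2\end{pmatrix}.$$
Let $X$ alternate between $1$ and $512$, that is, between $g=1$ and $g=1/8$, with these dwell times. The monodromy matrix has
$$\text{trace}=-\tfrac{179}{16}\exp(-\pi/\sqrt2)\approx-1.213,\qquad \det=\exp(-\sqrt2\,\pi)\approx0.012.$$
It therefore has a multiplier close to $-1.20$.

A multiplier below $-1$ survives smoothing the jumps of $X$ and taking $\lambda>0$ small. Define $Y=\dot X+F_\lambda(X)$ and $e=\dot Y+G_\lambda(X)$, and undo (6). The resulting disturbance has a smooth periodic derivative of size $O(\lambda)$, and it produces an exponentially unstable periodic error.

### 4.2. Case II: Crossing the threshold $m=5$

The coefficients $(5,1,4,100)$ satisfy (4) and (12) for all $m\in[5,6]$. At $m=5$, every disturbance with bounded first and fourth derivatives gives a convergent observer once $L$ is large.

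For $5<m\le6$ we have $n=3$, and (22) contains only the first and third harmonics. Thus, for every $L$ and every base frequency, convergence fails for an arbitrarily small smooth perturbation of a suitable two-harmonic signal of arbitrarily small amplitude.

## 5. Conclusion

This paper has determined when the ASDO can be tuned so that its asymptotic estimate is independent of its initial state. For a constant gain and a ball of $C^r$ disturbances, this is possible exactly when $m\le5$ and $r\ge m-1$. Below the regularity threshold, every tuning admits horseshoes and arbitrarily many stable periodic responses. For $m>5$, every tuning admits an unstable response to a disturbance that is arbitrarily small in any prescribed $C^r$.

Two points remain open. The constant $\eta$ in Theorem 1 comes from a compactness argument and is not explicit. It is also not decided here whether (12) can be dropped for $3<m\le5$.

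## References

[1] X. Wang, Z. Li, X. Yu, Z. He, Adaptive smooth disturbance observer-based fast finite-time attitude tracking control of a small unmanned helicopter, J. Franklin Inst. (2022), doi:10.1016/j.jfranklin.2022.05.035; arXiv:2106.13940.

[2] A. Levant, Robust exact differentiation via sliding mode technique, Automatica 34 (1998) 379–384.

[3] Y. B. Shtessel, I. A. Shkolnikov, A. Levant, Smooth second-order sliding modes: Missile guidance application, Automatica 43 (2007) 1470–1476.

[4] W. Perruquetti, T. Floquet, E. Moulay, Finite-time observers: Application to secure communication, IEEE Trans. Automat. Control 53 (2008) 356–360.

[5] X. Wang, An adaptive multivariable smooth second-order sliding mode approach, arXiv:2010.05752.

[6] E. Bernuau, A. Polyakov, D. Efimov, W. Perruquetti, Verification of ISS, iISS and IOSS properties applying weighted homogeneity, Systems Control Lett. 62 (2013) 1159–1167.

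[7] A. Pavlov, A. Pogromsky, N. van de Wouw, H. Nijmeijer, Convergent dynamics, a tribute to Boris Pavlovich Demidovich, Systems Control Lett. 52 (2004) 257–261.

[8] M. L. Cartwright, J. E. Littlewood, On non-linear differential equations of the second order II, Ann. of Math. 48 (1947) 472–494.

[9] D. Papini, G. Villari, F. Zanolin, Chaotic dynamics in a periodically perturbed Liénard system, Differential Integral Equations 32 (2019).

[10] V. Citro, G. Petrillo, D. Sornette, Chaos without local spectral instability in a kicked oscillator, arXiv:2611.15525.

[11] A. B. Nordmark, Non-periodic motion caused by grazing incidence in an impact oscillator, J. Sound Vib. 145 (1991) 279–297.

[12] J. A. Moreno, M. Osorio, Strict Lyapunov functions for the super-twisting algorithm, IEEE Trans. Automat. Control 57 (2012) 1035–1040.

[13] D. Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, Nonlinearity 16 (2003) 123–135.

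[14] P. Berger, D. Turaev, Generators of groups of Hamiltonian maps, arXiv:2210.14710.

[15] R. Devaney, Z. Nitecki, Shift automorphisms in the Hénon mapping, Comm. Math. Phys. 67 (1979) 137–146.
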